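# A short proof of Marchina's inequality for suprema of bounded empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Marchina's inequality for the upper deviations of the supremum $Z$ of an empirical process. The $n$ observations are independent with common law $P$, and the index class is a countable class of centered functions with values in $[-1,1]$. The inequality is deduced from the bound $\mathbb E[e^{tZ}]\le(\sup_f P(e^{tf})+te^t\,\mathbb E[Z]/n)^n$ for $t\ge0$. This bound comes from a single supermartingale, in which the summands not yet observed are multiplied by a constant. The resulting corrective term is never larger than the original one and depends on the class only through $\mathbb E[Z]/n$.

**Keywords:** concentration inequality, empirical process, rate function, supermartingale, Conditional Value-at-Risk.

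## 1 Introduction

Consider independent random variables $X_1,\dots,X_n$ with common law $P$ on a measurable space $\mathcal X$, and write $P_k$ for the empirical measure of the first $k$ of them. Throughout, $\mathscr F$ is a nonempty countable class of measurable functions $f:\mathcal X\to[-1,1]$ with $P(f)=0$. Our subject is the upper tail of

$$Z:=\sup_{f\in\mathscr F}\sum_{j=1}^n f(X_j). \tag{1.1}$$

Inequalities of Bennett type for $Z$ go back to Talagrand [15]. Their constants were later sharpened with the entropy method of Ledoux [5], notably by Massart [8], Rio [14], Bousquet [2], and Klein and Rio [4]. These bounds see the individual functions only through their variances. For deviations of order $n$, the relevant quantity is instead

$$\ell_{\mathscr F}(t):=\sup_{f\in\mathscr F}\log P(e^{tf}),\qquad t\ge0. \tag{1.2}$$

Since $\log\mathbb E[e^{tZ}]\ge n\ell_{\mathscr F}(t)$, the natural target for the rate function is the Legendre transform of $\ell_{\mathscr F}$. Rio [13] reached it in certain cases for classes of sets. Marchina [6, Theorem 3.1] reached it for general classes, up to a corrective term which vanishes as $n\to\infty$ for Glivenko–Cantelli classes. His proof, the only earlier one we know of, splits $Z-\mathbb E[Z]$ into two martingales. The second is controlled by an exchangeability lemma from [7] and by comparison inequalities.

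Here we deduce his theorem, with the same constants, from the inequality

$$\mathbb E[e^{tZ}]\le\Big(e^{\ell_{\mathscr F}(t)}+te^t\,\frac{\mathbb E[Z]}n\Big)^n,\qquad t\ge0. \tag{1.3}$$

To prove (1.3), we reveal the observations one at a time and multiply the summands not yet revealed by a constant $c>1$. By convexity, revealing a summand then creates a negative drift, which absorbs the error term of that step. The error term therefore never has to be estimated.

Section 2 fixes the notation and recalls two classical lemmas. The results are stated in Section 3, and Section 4 relates the method to earlier work. All proofs, including those of the two lemmas, are in Section 5.

## 2 Notation and preliminary results

**Definition 2.1.** *For a bounded random variable $Y$ and $s\in\,]0,1[$, let $Q_Y(s):=\inf\{y:\mathbb P(Y>y)\le s\}$. The Conditional Value-at-Risk of $Y$ is*

$$\tilde Q_Y(u):=\frac1u\int_0^uQ_Y(s)\,ds,\qquad u\in\,]0,1].$$

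**Definition 2.2.** *Let $\phi:[0,\infty[\,\to[0,\infty[$ be convex with $\phi(0)=0$. Its Legendre transform is $\phi^*(\lambda):=\sup_{t>0}(\lambda t-\phi(t))$. For $x\ge0$, the inverse of $\phi^*$ is $\phi^{*-1}(x):=\sup\{\lambda\ge0:\phi^*(\lambda)\le x\}$.*

The condition $\phi^*(\lambda)\le x$ says that $\lambda\le(\phi(t)+x)/t$ for every $t>0$. Hence

$$\phi^{*-1}(x)=\inf_{t>0}\frac{\phi(t)+x}{t}. \tag{2.1}$$

The first lemma is a form of the Chernoff bound; see Pinelis [10].

**Lemma 2.3.** *Let $Y$ be bounded, $u\in\,]0,1]$ and $t>0$. Then*

$$\mathbb P\big(Y>\tilde Q_Y(u)\big)\le u\quad\text{and}\quad \tilde Q_Y(u)\le\frac{\log\mathbb E[e^{tY}]+\log(1/u)}t.$$

**Notation 2.4.** *For $v\ge0$, let $\theta_v$ be the centered random variable with values in $\{-v,1\}$. Its variance is $v$, and its log-Laplace transform is*

$$\ell_v(t):=\log\frac{ve^t+e^{-vt}}{1+v},\qquad t\ge0.$$

The second lemma is due to Bennett [1]; see also Hoeffding [3, Lemma 2].

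**Lemma 2.5.** *Let $\xi\le1$ be a centered random variable with $\mathbb E[\xi^2]\le v$. Then $\log\mathbb E[e^{t\xi}]\le\ell_v(t)$ for any $t\ge0$.*

## 3 Main results

For $1\le k\le n$, put $E_k:=\mathbb E\sup_{f\in\mathscr F}P_k(f)$, so that $\mathbb E[Z]=nE_n$. Put also

$$\bar E_n:=\frac{E_1+\dots+E_n}n,\qquad v_n:=\frac{\bar E_n}2\Big(1-\frac{\bar E_n}2\Big),\qquad w_n:=\frac{E_n}2\Big(1-\frac{E_n}2\Big).$$

The case $v=v_n$ of the following statement is exactly Theorem 3.1 of [6].

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be independent with law $P$. Let $\mathscr F$ be a nonempty countable class of measurable, $P$-centered functions with values in $[-1,1]$, and define $Z$ by (1.1). Then $0\le w_n\le v_n$. Moreover, for any $v\ge w_n$ and any $x\ge0$,*

$$n^{-1}\tilde Q_{Z-\mathbb E[Z]}(e^{-nx})\le\ell_{\mathscr F}^{*-1}(x)+2\,\ell_v^{*-1}(x), \tag{a}$$

*and*

$$\mathbb P\Big(Z-\mathbb E[Z]>n\big(\ell_{\mathscr F}^{*-1}(x)+2\,\ell_v^{*-1}(x)\big)\Big)\le e^{-nx}. \tag{b}$$

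It follows from the bound announced in the introduction.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for any $t\ge0$,*

$$\mathbb E[e^{tZ}]\le\big(e^{\ell_{\mathscr F}(t)}+te^tE_n\big)^n.$$

**Remark 3.3.** With $v=w_n$, the corrective term in Theorem 3.1 involves only the expected supremum at sample size $n$. Estimates of $E_1,\dots,E_{n-1}$ are no longer needed in order to apply the theorem.

**Remark 3.4.** Since $\ell_{\mathscr F}\ge0$, $E_n\ge0$ and $1+y\le e^y$, Theorem 3.2 gives

$$n\ell_{\mathscr F}(t)\le\log\mathbb E[e^{tZ}]\le n\ell_{\mathscr F}(t)+te^t\,\mathbb E[Z],\qquad t\ge0.$$

The trivial lower bound is thus exact up to $te^t\,\mathbb E[Z]$.

## 4 About the method

### 4.1 Comparison with the original proof

In [6], each increment of the Doob martingale of $Z$ is split into a main term and a remainder. The proof then has four stages.

1. The Laplace transform of the sum of the main terms is bounded in terms of $\ell_{\mathscr F}$.
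2. An exchangeability argument bounds the conditional mean of the $k$-th remainder by $E_{n-k+1}$.
3. Hoeffding's convex comparison turns this into a variance bound. The martingale comparison theorem of Bentkus and Pinelis is then applied to the sum of the remainders.
4. The two martingales are recombined by subadditivity of the Conditional Value-at-Risk.

Our proof has no splitting, exchangeability lemma, martingale comparison or recombination. Each step contributes a factor of at most

$$e^{-tcm}\big(e^{\ell_{\mathscr F}(t)}+te^tm\big),$$

where $m$ is a random conditional mean. For $c=1$, which gives the Doob martingale, $m$ is the quantity estimated in stage 2. We instead choose $c$ so that this factor, as a function of $m\in\mathbb R$, is largest at $m=E_n$. No information on $m$ is then required. Lemma 2.5 is applied once, to a two-valued variable, and serves only to express the result in terms of $\ell_v$.

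### 4.2 Sources of the ideas

The use of martingales to reach the rate function $\ell^*_{\mathscr F}$ is due to Marchina [6]. The leave-one-out bounds (5.2) below are standard; see [4, (3.4)] and [6]. The monotonicity of an exponential minus a linear function on a half-line is used, within the entropy method, in the proofs of Lemmas 3.2 and 4.3 of Klein and Rio [4]. Proving an inequality for convex functions one coordinate at a time is in the spirit of Maurey [9]. Expected suprema of an observed past plus a rescaled random future appear in online learning under the name of relaxations; see Rakhlin, Shamir and Sridharan [11] and Rakhlin and Sridharan [12]. We are not aware of an earlier occurrence of Theorem 3.2.

## 5 Proofs

### 5.1 Proofs of Section 3

*Proof of Theorem 3.2.* The right-hand side is nondecreasing in $\mathscr F$, so by monotone convergence we may assume that $\mathscr F$ is finite. Fix $t\ge0$ and set

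$$\beta:=e^{\ell_{\mathscr F}(t)}+te^tE_n,\qquad c:=e^t/\beta.$$

Here $\beta>0$, because the centering gives $E_n\ge0$. We must show that $\mathbb E[e^{tZ}]\le\beta^n$. If $c\le1$, this follows from $Z\le n$. Assume from now on that $c>1$.

Let $\mathbb E_k$ denote conditional expectation given $X_1,\dots,X_k$, that is, integration over $X_{k+1},\dots,X_n$. For $0\le k\le n$, define

$$T_k:=\max_{f\in\mathscr F}\Big(\sum_{j\le k}f(X_j)+c\sum_{j>k}f(X_j)\Big),\qquad V_k:=\mathbb E_k[T_k].$$

Then $V_n=Z$ and $V_0=cnE_n$. Fix $k\in\{1,\dots,n\}$ and put

$$a(f):=\sum_{j<k}f(X_j)+c\sum_{j>k}f(X_j),\qquad U:=\max_{f\in\mathscr F}a(f),$$

$$D:=T_k-U,\qquad m:=\mathbb E_{k-1}[D].$$

The convex function $s\mapsto\max_f\,(a(f)+sf(X_k))$ takes the values $U$, $U+D$ and $T_{k-1}$ at $s=0$, $1$ and $c$ respectively. As $c>1$, it follows that $T_{k-1}\ge U+cD$. Since $U$ does not involve $X_k$, we have $\mathbb E_k[U]=\mathbb E_{k-1}[U]$. Therefore

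$$V_k-V_{k-1}\le\mathbb E_k[D]-cm. \tag{5.1}$$

Next, freeze the variables $X_j$, $j\ne k$, and let $g\in\mathscr F$ maximize $a$. Whatever the value of $X_k$,

$$g(X_k)\le D\le1. \tag{5.2}$$

The function $y\mapsto e^{ty}-te^ty$ is nonincreasing on $]-\infty,1]$, so

$$e^{tD}-te^tD\le e^{tg(X_k)}-te^tg(X_k).$$

The integral of the right-hand side over $X_k$ is $P(e^{tg})\le e^{\ell_{\mathscr F}(t)}$. Integrating also over $X_{k+1},\dots,X_n$, we obtain

$$\mathbb E_{k-1}[e^{tD}]\le e^{\ell_{\mathscr F}(t)}+te^tm=\beta\big(1+tc(m-E_n)\big)\le\beta\,e^{tc(m-E_n)}. \tag{5.3}$$

By (5.1), the conditional Jensen inequality and (5.3),

$$\mathbb E_{k-1}\big[e^{t(V_k-V_{k-1})}\big]\le e^{-tcm}\,\mathbb E_{k-1}[e^{tD}]\le\beta e^{-tcE_n}.$$

Applying this for $k=n,\dots,1$ gives

$$\mathbb E[e^{tZ}]=\mathbb E[e^{tV_n}]\le e^{tV_0}\big(\beta e^{-tcE_n}\big)^n=\beta^n.\qquad\square$$

*Proof of Theorem 3.1.* For $k\le n$, the measure $P_n$ is the average of the empirical measures of all subsamples of size $k$. The supremum of an average is at most the average of the suprema, so $E_n\le E_k$. Thus $0\le E_n\le\bar E_n\le1$, which gives $0\le w_n\le v_n$.

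Let $v\ge w_n$ and $t>0$. Let $B$ be a $\{0,1\}$-valued random variable with mean $p:=E_n/2$. We have $\ell_{\mathscr F}(t)\ge0$ by Jensen's inequality, and $2te^t\le e^{2t}-1$ because $t\le\sinh t$. Hence

$$e^{-tE_n}\big(e^{\ell_{\mathscr F}(t)}+te^tE_n\big)\le e^{\ell_{\mathscr F}(t)}e^{-2tp}\big(1+p(e^{2t}-1)\big)=e^{\ell_{\mathscr F}(t)}\,\mathbb E\big[e^{2t(B-p)}\big].$$

The variable $B-p$ is centered, is at most $1$, and has variance $w_n\le v$. Theorem 3.2 and Lemma 2.5 therefore yield

$$\log\mathbb E\big[e^{t(Z-\mathbb E[Z])}\big]\le n\big(\ell_{\mathscr F}(t)+\ell_v(2t)\big). \tag{5.4}$$

Now let $r,s>0$ and choose $t:=\min(r,s/2)$, so that $1/t\le1/r+2/s$. The functions $\ell_{\mathscr F}$ and $\ell_v$ are convex and vanish at $0$, so $\ell_{\mathscr F}(y)/y$ and $\ell_v(y)/y$ are nondecreasing in $y>0$. By Lemma 2.3 and (5.4),

$$n^{-1}\tilde Q_{Z-\mathbb E[Z]}(e^{-nx})\le\frac{\ell_{\mathscr F}(t)+\ell_v(2t)+x}{t}\le\frac{\ell_{\mathscr F}(r)+x}{r}+2\,\frac{\ell_v(s)+x}{s}.$$

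Taking the infimum over $r$ and $s$ and using (2.1) proves (a). The first inequality of Lemma 2.3 then gives (b). $\square$

### 5.2 Proofs of Section 2

Both arguments are classical. They are included to keep the paper self-contained.

*Proof of Lemma 2.3.* The first inequality is trivial for $u=1$. For $u<1$, we have $\tilde Q_Y(u)\ge Q_Y(u)$ because $Q_Y$ is nonincreasing, and $\mathbb P(Y>Q_Y(u))\le u$ by right-continuity of the tail function.

For the second inequality, recall that $Q_Y$ has the law of $Y$ under Lebesgue measure on $]0,1[$. By Jensen's inequality,

$$e^{t\tilde Q_Y(u)}\le\frac1u\int_0^ue^{tQ_Y(s)}\,ds\le\frac1u\,\mathbb E[e^{tY}].\qquad\square$$

*Proof of Lemma 2.5.* Let $F(y):=e^{ty}$. Let $q$ be the polynomial of degree at most $2$ with $q(1)=F(1)$, $q(-v)=F(-v)$ and $q'(-v)=F'(-v)$. Its coefficient of $y^2$ is nonnegative, since $F$ is convex. For any $y\le1$, the interpolation remainder formula provides a real $\eta$ such that

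$$F(y)-q(y)=\tfrac16F'''(\eta)\,(y+v)^2(y-1)\le0.$$

The variables $\xi$ and $\theta_v$ are centered, and $\mathbb E[\xi^2]\le\mathbb E[\theta_v^2]$. Hence

$$\mathbb E[F(\xi)]\le\mathbb E[q(\xi)]\le\mathbb E[q(\theta_v)]=\mathbb E[F(\theta_v)]=e^{\ell_v(t)}.\qquad\square$$
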